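# Log-concave Priors and Shape Restrictions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A common Bayesian way of imposing a shape restriction $m^{(r)}\ge 0$, $r\ge1$, on a regression function is to condition a Gaussian prior on it. The resulting prior is log-concave. We determine the best worst-case rate that any log-concave prior obeying the restriction can achieve, for equidistant design, normal errors with known variance and empirical $L_2$ loss. There are three results. (1) Over bounded shape restricted Sobolev classes of order $k$, the best rate of the posterior and of its mean is $n^{-s/(2s+1)}$, where $s=(k-r+\frac12)_++\min(r-\frac12,2)$. This is the minimax rate if and only if $r\le\min(k,2)$. For bounded monotone functions it is $n^{-1/4}$ instead of $n^{-1/3}$, and for Lipschitz convex functions $n^{-3/8}$ instead of $n^{-2/5}$. (2) We find, up to logarithmic factors if $r\ge4$, how much the posterior rate improves when $L$ such priors are mixed or one of them is selected from the data. In all suboptimal cases the minimax rate requires $\log L$ of order at least $n^{1/(2p+1)}$, where $p=\max(k,r)$. (3) For bounded monotone functions on a lattice of dimension $d\ge2$, the best squared risk is of order $n^{-1/(d+1)}$, which is polynomially larger than that of least squares.

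*Key words:* convexity, Gaussian process priors, log-concavity, monotonicity, rates of convergence, shape restrictions, smoothing splines

## 1. Introduction

This paper is about Bayesian curve estimation under a restriction of the form $m^{(r)}\ge0$, such as monotonicity ($r=1$) or convexity ($r=2$). Mammen & Thomas-Agnan (1999) showed that constrained smoothing splines achieve optimal rates under such restrictions, and that they are projections of unconstrained splines. The Bayesian counterpart of projecting is conditioning: one takes a Gaussian process, or a normal prior on spline coefficients, and restricts it to the curves of the right shape. See Maatouk & Bay (2017), Maatouk *et al.* (2025) and Jensen (2026). The constrained spline is the mode of such a posterior (Grammont *et al.*, 2024). We ask whether some choice of the prior makes the posterior itself, or its mean, as accurate as the constrained spline.

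The observations are

$$Y_i=m_0(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

with independent standard normal errors. The loss is measured by $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. For an integer $r\ge1$, let $\mathcal C_r$ be the cone of functions $P+F_\nu$ on $[0,1]$, where $P$ is a polynomial of degree less than $r$, $\nu$ is a finite non-negative measure, and

$$F_\nu(x)=\int_{[0,x]}\frac{(x-u)^{r-1}}{(r-1)!}\,\nu(du).$$

For an integer $k\ge0$ and finite constants $A,D>0$, put

$$\mathcal M_{k,r}=\Big\{m\in\mathcal C_r:\ |m|\le D,\ |m^{(r-1)}|\le D,\ \int_0^1m^{(k)}(x)^2dx\le A\Big\}. \tag{2}$$

For $k\ge1$ it is understood that $m^{(k-1)}$ is absolutely continuous. These are the classes of Mammen & Thomas-Agnan, with two small changes. The bound on $|m|$ is added so that proper priors can be used, and $k=0$ is allowed so that all bounded monotone functions are covered. The minimax rate is $n^{-p/(2p+1)}$ with $p=\max(k,r)$; see their propositions 1 and 2, and Mammen (1991).

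Write $\theta=(m(x_1),\dots,m(x_n))$, and let $\Delta$ be the forward difference. We call a prior a *log-concave shape prior* if

1. the law of $\theta$ has a log-concave density, not necessarily integrable, with respect to Lebesgue measure on an affine subspace of $\mathbb R^n$;
2. this law is concentrated on $\{\Delta^r\theta\ge0\}$.

Log-concavity is preserved by conditioning on convex sets and by linear maps (Borell, 1974). The definition therefore covers every Gaussian process conditioned on $\mathcal C_r$, whatever its mean and covariance, provided that $\mathcal C_r$ has positive probability. It also covers conditioned Laplace priors, flat priors on shape restricted splines, and priors that impose the restriction only at the design points. The prior may depend on $n,k,r,A$ and $D$.

It has long been observed that truncated normal priors produce a bias where the curve is flat (Neelon & Dunson, 2004). The closest earlier work is that of Zhou *et al.* (2024). They explain the bias by proving that the marginals of certain dependent truncated normal laws move away from the origin as the dimension grows. This does not give a posterior rate, and it leaves open whether a better covariance would remove the difficulty.

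For unconstrained Gaussian priors, lower bounds on rates are due to Castillo (2008). Giordano *et al.* (2022) and Agapiou & Wang (2024) give bounds that hold for all centred Gaussian priors at once. In their setting the posterior mean is linear in the data, and this property is lost by conditioning. Nor is log-concavity alone the obstacle: Agapiou & Wang show that Laplace priors are rate optimal on Besov classes where Gaussian priors fail. For a posterior with a good mode but a poor rate in sparse regression, see Castillo *et al.* (2015).

Section 2 gives the best rate of a log-concave shape prior for all $k$ and $r$. Section 3 treats hierarchical and data-driven priors, and monotone functions of several variables. All proofs are in section 4.

## 2. Rates of convergence

Denote the posterior in model (1) by $\Pi(\cdot\mid Y)$ and its mean by $\bar m$. Put

$$s=\big(k-r+\tfrac12\big)_++\min\big(r-\tfrac12,\,2\big). \tag{3}$$

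Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $k,r,A,D$.

**Proposition 1**

*Assume model (1), and let $k\ge0$ and $r\ge1$ be integers. For $n\ge n_0$,*

$$c\,n^{-2s/(2s+1)}\le\inf\sup_{m_0\in\mathcal M_{k,r}}E\|\bar m-m_0\|_n^2\le\inf\sup_{m_0\in\mathcal M_{k,r}}E\!\int\|m-m_0\|_n^2\,\Pi(dm\mid Y)\le C\,n^{-2s/(2s+1)},$$

*where the infima run over all log-concave shape priors. The upper bound is achieved by a Gaussian prior on a spline space, conditioned on $\mathcal C_r$.*

The following table compares $s$ with the minimax index $p$.

| | $s$ for $r=1$ | $s$ for $r=2$ | $s$ for $r\ge3$ | $p$ |
|---|---|---|---|---|
| $k<r$ | $1/2$ | $3/2$ | $2$ | $r$ |
| $k\ge r$ | $k$ | $k$ | $k-r+5/2$ | $k$ |

Thus a rate optimal log-concave shape prior exists if and only if $r\le\min(k,2)$. In all other cases a power of $n$ is lost.

For $k<r$ the optimal rate comes from the shape restriction, and no log-concave shape prior makes full use of it. On bounded monotone functions the best rate is $n^{-1/4}$, and on Lipschitz convex functions it is $n^{-3/8}$. For $r\ge3$ it stays at $n^{-2/5}$, however large $r$ is.

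For $k\ge r\ge3$ the restriction does harm. The ordinary smoothing spline is a Gaussian posterior mean (Wahba, 1990), and it achieves the optimal rate without using the restriction. No Gaussian prior does so after it has been conditioned on the restriction, although the restriction is true.

The idea of the lower bound is as follows. To be accurate on the whole class, the posterior must be able to place a peak of $m^{(r)}$ at any one of $J$ positions, for a large $J$. By log-concavity, where $m_0^{(r)}$ vanishes it must then also give weight to small averages of such peaks. Because $m^{(r)}\ge0$, these peaks cannot be cancelled or hidden by other fluctuations. So there are $e^{cJ}$ essentially disjoint events, each of posterior probability at least $e^{-Cn\delta^2}$, where $\delta$ is the accuracy. This forces $n\delta^2\ge cJ$.

For $r\ge3$ the exponent $s$ is known in approximation theory. Konovalov & Leviatan (2003) found the orders $k-r+5/2$ and $2$ for shape preserving approximation from linear spaces. This does not imply our lower bound, because a log-concave prior need not be carried by a space of low dimension.

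The lower bound concerns the worst case, and the unfavourable $m_0$ depends on $n$ and on the prior. We make no claim for other losses.

## 3. Modifications of the prior and of the model

In practice a prior has hyperparameters, which are estimated or are given a prior of their own. The resulting procedure is no longer log-concave. We therefore consider $L$ log-concave shape priors, with posteriors $\Pi_l(\cdot\mid Y)$ and posterior means $\bar m_l$. Define

$$\rho_n(K)=n^{-s/(2s+1)}K^{-(p-s)/(2s+1)}.$$

For $K=1$ this is the rate of proposition 1. For $K=n^{1/(2p+1)}$ it is the minimax rate.

**Proposition 2**

*Assume model (1). Let $n\ge n_0$, $L\ge1$ and $0<\alpha\le1/2$, with $\log(L/\alpha)\le c\,n^{1/(2p+1)}$. Put $\delta_n=c\,\rho_n(\log(L/\alpha))$. For any $L$ log-concave shape priors there is an infinitely differentiable $m_0\in\mathcal M_{k,r}$ such that, with probability at least $1-\alpha$,*

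$$\|\bar m_l-m_0\|_n\ge2\delta_n\quad\text{and}\quad\Pi_l(\|m-m_0\|_n\le\delta_n\mid Y)\le e^{-n\delta_n^2/2} \tag{4}$$

*for all $l=1,\dots,L$.*

The bounds hold for all $l$ at once, so they apply to every rule for selecting $l$, even one that knows $m_0$. The second bound also holds for every mixture $\sum_lw_l(Y)\Pi_l(\cdot\mid Y)$, and hence for hierarchical posteriors. (No assertion is made about the mean of a mixture.) In particular, tuning a fixed number of hyperparameters on grids of polynomial size gains at most a power of $\log n$. For the scale of the prior, which plays the role of the smoothing parameter, no grid is needed.

**Corollary 1**

*Assume model (1), and for each $n$ take a log-concave shape prior. Consider its images under $m\mapsto\tau m$ for $e^{-n}\le\tau\le e^n$. There are functions $m_0\in\mathcal M_{k,r}$, depending on $n$, such that with probability tending to one the bounds (4), with $\delta_n=c\,\rho_n(\log n)$, hold for all these priors simultaneously.*

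The next proposition shows that the dependence on $L$ in proposition 2 is sharp for $r\le3$. For $r\ge4$ it is sharp up to logarithmic factors.

**Proposition 3**

*Assume model (1), and let $K$ be an integer with $1\le K\le n^{1/(2p+1)}$. There are $L$ Gaussian priors on spline spaces, conditioned on $\mathcal C_r$, and a data-driven index $\hat l$ such that*

$$\sup_{m_0\in\mathcal M_{k,r}}E\int\|m-m_0\|_n^2\,\Pi_{\hat l}(dm\mid Y)\le C\{\rho_n(K)^2+n^{-1}\log L\}.$$

*Here $L=1$ if $K=1$, $L\le4^K$ if $r\le3$, and $L\le4^K(n+1)^{rK}$ in general.*

Since $K/n\le\rho_n(K)^2$, the second term can be dropped for $r\le3$. For example, for bounded monotone functions the best posterior rate with $L\ge2$ priors is $(n\log L)^{-1/4}$, as long as $\log L\le cn^{1/3}$.

If $s<p$, proposition 2 shows that a posterior risk of minimax order requires $\log L\ge c\,n^{1/(2p+1)}$. This is the order of the metric entropy of the class at the minimax rate. On the logarithmic scale, then, one needs as many log-concave components as there are point masses in the net priors of Ghosal *et al.* (2000).

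This supports remedies with many latent variables, such as a point mass at zero for each slope (Neelon & Dunson, 2004) or a separate scale for each coefficient (Zhou *et al.*, 2024). Another way around the lower bound is to project the draws of an unconstrained posterior, as in Lin & Dunson (2014) and Chakraborty & Ghosal (2021).

Finally, the loss of rate is not confined to one variable. Let $d\ge2$ and $n=n_1^d$, and replace the design in (1) by the lattice $\{1/n_1,\dots,1\}^d$. Let $\mathcal I_d$ be the class of functions from $[0,1]^d$ to $[0,1]$ that are non-decreasing in each variable. On this class the least squares estimate has squared risk $O(n^{-1/d}\log^4n)$ (Han *et al.*, 2019).

**Proposition 4**

*In this lattice model, with standard normal errors, both*

$$\inf\sup_{m_0\in\mathcal I_d}E\|\bar m-m_0\|_n^2\qquad\text{and}\qquad\inf\sup_{m_0\in\mathcal I_d}E\int\|m-m_0\|_n^2\,\Pi(dm\mid Y)$$

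*are of exact order $n^{-1/(d+1)}$ as $n\to\infty$ with $d$ fixed. The infima run over all priors under which the array of lattice values has a log-concave law and is non-decreasing in each index.*

## 4. Proofs

We identify a function with the vector of its values at the design points. The Euclidean norm is $|\cdot|$, and $\langle\cdot,\cdot\rangle_n$ is the scalar product of $\|\cdot\|_n$. Numbered constants keep their values, and the others may change from line to line.

*Proof of proposition 1.* The first inequality follows from proposition 2 with $L=1$ and $\alpha=1/2$. The second is Jensen's inequality. The third is proposition 3 with $K=1$.

*Proof of proposition 2.* We shall exhibit many sets that have large posterior mass and little overlap. For translates of a ball under a Gaussian measure this device is used by Kuelbs & Li (1993). Here the translates are replaced by Minkowski averages, whose mass is bounded by the following lemma.

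**Lemma 1**

*For a prior with a log-concave density on an affine subspace of $\mathbb R^n$, let $\Pi_y$ be the posterior given $Y=y$, and let $T(y)$ be its mean.*

*(a) For all $v$, $\int\exp\{v^T(\theta-T(y))\}\,d\Pi_y\le e^{|v|^2/2}$. In particular, $v^T\theta$ has posterior variance at most $|v|^2$, and $\|T(y)-\theta^*\|_n\ge2\delta$ implies $\Pi_y(\|\theta-\theta^*\|_n\le\delta)\le e^{-n\delta^2/2}$.*

*(b) Let $\xi,\theta_0,\dots,\theta_J\in\mathbb R^n$, and let $S_0,\dots,S_J$ be closed sets. Suppose that for $i=0,\dots,J$*

$$\|\theta_i-\theta_0\|_n\le R,\qquad\|T(\theta_i+\xi)-\theta_i\|_n\le\delta,\qquad\Pi_{\theta_i+\xi}(S_i)\ge\tfrac12 .$$

*Then for $0<t<1$ the set $S=(1-t)S_0+(t/J)(S_1+\dots+S_J)$ satisfies*

$$\Pi_{\theta_0+\xi}(S)\ge\tfrac14\exp(-4ntR\delta-nt^2R^2).$$

*Proof of lemma 1.* Let $\pi$ be the prior and put $f(y)=\int e^{-|y-\theta|^2/2}\pi(d\theta)$. This is finite and smooth, because a log-concave density grows at most exponentially. We have $\nabla\log f(y)=T(y)-y$.

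Let $w_i>0$ be weights with sum one. The Prékopa–Leindler inequality (Prékopa, 1973) states that $\int G\ge\prod(\int G_i)^{w_i}$ for non-negative measurable functions with $G(\sum w_iz_i)\ge\prod G_i(z_i)^{w_i}$ for all $z_i$. Apply it on the affine subspace of $\pi$. Since $|y-\theta|^2$ is jointly convex, we get, with $\bar y=\sum w_iy_i$,

$$f(\bar y)\,\Pi_{\bar y}\Big(\sum w_iS_i\Big)\ge\prod\{f(y_i)\Pi_{y_i}(S_i)\}^{w_i}. \tag{5}$$

The choice $S_i=\mathbb R^n$ shows that $\log f$ is concave. Put $\Lambda(y)=\log f(y)+|y|^2/2$. The logarithm of the integral in (a) is $\Lambda(y+v)-\Lambda(y)-v^T\nabla\Lambda(y)$, which is at most $|v|^2/2$. The other assertions in (a) follow by expansion at $v=0$ and by Chernoff's bound.

For (b), take $y_i=\theta_i+\xi$, $w_0=1-t$, and $w_i=t/J$ for $i\ge1$. The gradients $g_i=\nabla\log f(y_i)=T(y_i)-\theta_i-\xi$ satisfy $\|g_i-g_0\|_n\le2\delta$. By concavity,

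$$\log f(\bar y)\le\log f(y_0)+g_0^T(\bar y-y_0),\qquad\log f(y_i)\ge\log f(y_0)+g_i^T(y_i-y_0).$$

Therefore

$$\log f(\bar y)-\sum_i w_i\log f(y_i)\le\sum_{i\ge1}w_i(g_0-g_i)^T(y_i-y_0)\le2ntR\delta,$$

and (5) gives $\Pi_{\bar y}(S)\ge\frac12e^{-2ntR\delta}$. With $v=\bar y-y_0$ we also have

$$\int\Big(\frac{d\Pi_{\bar y}}{d\Pi_{y_0}}\Big)^2d\Pi_{y_0}=e^{\Lambda(y_0+2v)-2\Lambda(y_0+v)+\Lambda(y_0)}\le e^{|v|^2}\le e^{nt^2R^2}.$$

By the Cauchy–Schwarz inequality, $\Pi_{\bar y}(S)^2\le e^{nt^2R^2}\Pi_{y_0}(S)$. This proves the lemma.

We now prove the proposition in four steps. Put

$$K=\lceil4\log(L/\alpha)\rceil,\qquad\gamma=1/200,\qquad\sigma=\min(r-\tfrac12,2).$$

An integer $J\ge200$ will be chosen in step 4.

*Step 1: a family of regression functions.* Let $\zeta_l=l/(r+1)$ and $Q(u)=\prod_{l=1}^r(u-\zeta_l)$. The roots of $Q$ are simple. Hence there is a $\kappa\in(0,0.1/(r+1))$ such that, for $|z-\zeta_1|\le\kappa$, the equation $Q(u)=Q(z)$ has real roots $u_1(z)=z,u_2(z),\dots,u_r(z)$ with $|u_l(z)-\zeta_l|\le0.25/(r+1)$. Only the constant term of this equation depends on $z$. By Newton's identities, the sums $\sum_lu_l(z)^i$ with $0\le i<r$ do not depend on $z$.

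Divide $[\zeta_1-\kappa,\zeta_1+\kappa)$ into $J$ equal intervals $W_1,\dots,W_J$ with midpoints $z_1,\dots,z_J$. Let $\varphi$ be a smooth probability density on $\mathbb R$ with support in $[-1,1]$. Put $b=\gamma\kappa/J$ and $\varphi_b(u)=b^{-1}\varphi(u/b)$.

We split $[0,1]$ into $K$ equal blocks. For $a\in\{1,\dots,J\}^K$ define $m_a$ by $m_a^{(i)}(0)=0$ for $i<r$ and

$$m_a^{(r)}\Big(\frac{j-1+u}K\Big)=hK^r\sum_{l=1}^r\varphi_b\big(u-u_l(z_{a_j})\big),\qquad0\le u\le1,\quad j=1,\dots,K.$$

Then $0\le m_a^{(i)}\le rhK^r$ for $i<r$. If $k\ge r$, then $\int(m_a^{(k)})^2\le Ch^2K^{2k}J^{2(k-r)+1}$. So all $m_a$ belong to $\mathcal M_{k,r}$ if

$$h=c_1K^{-p}J^{-(k-r+1/2)_+}$$

with $c_1$ small enough.

On each block, the moments of $m_a^{(r)}$ of order less than $r$ do not depend on $a$. Hence $m_a-m_{a'}$ and its first $r-1$ derivatives vanish at the ends of all blocks, and

$$\sup|m_a-m_{a'}|\le2rh. \tag{6}$$

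*Step 2: an accurate posterior must locate the peaks.* Fix one of the priors and a value $\xi$ of the error vector. Let $\delta>0$, and assume that

$$rK/n\le b,\qquad K\le n\delta^2. \tag{7}$$

Call $a$ *good* if $\|T(m_a+\xi)-m_a\|_n\le\delta$. Write $E_a$ for expectation under $\Pi_{m_a+\xi}$.

Take a smooth $\chi$ with $0\le\chi\le1$ that equals one on $[\zeta_1-2\kappa,\zeta_1+2\kappa]$ and vanishes outside $U=[\zeta_1-3\kappa,\zeta_1+3\kappa]$. For $\theta\in\mathbb R^n$, let $\nu_j^\theta$ be the restriction to $U$ of the signed measure with mass

$$h^{-1}(n/K)^{r-1}(\Delta^r\theta)_i$$

at the point $Kx_i-j+1$, for $i=1,\dots,n-r$. It is linear in $\theta$, and under the posterior it is almost surely non-negative.

Let $B$ be the cardinal B-spline with support $[0,r]$. For smooth $g$,

$$n^{r-1}\Delta^rg(x_i)=\int g^{(r)}(x)B(nx-i)\,dx,\qquad B\ge0,\quad\int B=1,\quad\sum_{i\in\mathbb Z}B(\cdot-i)=1. \tag{8}$$

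By (7) and (8), $\nu_j^{m_a}$ is a probability measure concentrated within distance $2b$ of $z_{a_j}$.

Let $w_1,\dots,w_K$ be smooth functions with support in $U$ and $\int(w_j^{(r)})^2\le M^2$. Summation by parts gives $\int w_j\,d\nu_j^\theta=h^{-1}\langle v_j,\theta\rangle_n$. Here $v_j$ is $(-1)^rK^{1-r}n^r$ times the $r$th backward difference of the sequence $w_j(Kx_i-j+1)$. The vector $v_j$ is supported inside block $j$. By (8) and Jensen's inequality, $\|v_j\|_n\le K^{1/2}M$.

For good $a$, split $\theta-m_a$ at the posterior mean. The disjoint supports of the $v_j$, lemma 1(a) and (7) give

$$E_a\sum_{j=1}^K\Big|\int w_j\,d(\nu_j^\theta-\nu_j^{m_a})\Big|\le\frac{KM}h\big(\delta+\sqrt{K/n}\big)\le\frac{2KM\delta}h. \tag{9}$$

Define the $K\times J$ array $Z(\theta)$ by $Z_{ji}(\theta)=\nu_j^\theta(W_i)$. Let $e_a$ be the array with ones at the positions $(j,a_j)$ and zeros elsewhere. Write $\|\cdot\|_1$ for the sum of the absolute entries. We claim that for good $a$

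$$E_a\|Z(\theta)-e_a\|_1\le K(8\gamma^2+C_1J^\sigma\delta/h), \tag{10}$$

$$E_a\sum_j\ \sum_{i:\,|i-a_j|>\gamma J}|Z_{ji}(\theta)|\le C_1K\delta/h. \tag{11}$$

Let $\psi$ be smooth with values in $[0,1]$, equal to zero on $[-\frac12,\frac12]$ and to one outside $(-1,1)$. For (11), apply (9) to the functions $\chi(u)\psi\{(u-z_{a_j})/(\gamma\kappa)\}$. They are non-negative and vanish on the support of $\nu_j^{m_a}$. They equal one on all $W_i$ that occur in (11), and $M\le C$.

For (10), put

$$w_j(u)=\begin{cases}\chi(u)\,\psi\{J(u-z_{a_j})/\kappa\}&\text{if }r\le2,\\ \chi(u)\,\{J(u-z_{a_j})/\kappa\}^2&\text{if }r\ge3.\end{cases}$$

In both cases $w_j\ge0$, $w_j\ge\chi$ outside $W_{a_j}$, $\int w_j\,d\nu_j^{m_a}\le4\gamma^2$ and $M\le CJ^\sigma$. If $\nu_j^\theta\ge0$, then

$$\sum_i|Z_{ji}(\theta)-\mathbf 1(i=a_j)|\le\Big|\int\chi\,d\nu_j^\theta-1\Big|+2\int w_j\,d\nu_j^\theta .$$

Applying (9) to $\chi$ and to the $w_j$ gives (10).

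*Step 3: few indices are good.* Choose

$$\delta=\frac{\gamma hJ^{-\sigma}}{4C_1}=c_2K^{-p}J^{-s},\qquad t=\frac{J^{-\sigma}}2=\frac{2C_1\delta}{\gamma h},$$

and put $N=KJ$. Suppose that the set $\mathcal G$ of good indices has at least $e^{-K/4}J^K$ elements. We show that then

$$N\le C_2n\delta^2. \tag{12}$$

Fix $a^0\in\mathcal G$. Let $\mathcal F=\{(j,i):|i-a_j^0|>\gamma J\}$, and let $\|\cdot\|_*$ be the sum of the absolute entries over $\mathcal F$. By (11) and Markov's inequality, the set

$$S_0=\{\theta:\|Z(\theta)\|_*\le\gamma tK\}$$

has mass at least $1/2$ under $\Pi^0=\Pi_{m_{a^0}+\xi}$. The right side of (10) is at most $\gamma K/2$. So for every $a\in\mathcal G$ the set

$$S(a)=\{\theta:\|Z(\theta)-e_a\|_*\le\gamma K\}$$

has mass at least $1/2$ under $\Pi_{m_a+\xi}$.

For a tuple $\omega=(a^1,\dots,a^J)\in\mathcal G^J$, put $H_\omega=e_{a^1}+\dots+e_{a^J}$. Since $Z$ is linear, the set $(1-t)S_0+(t/J)\sum_{i=1}^JS(a^i)$ is contained in

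$$B_\omega=\{\theta:\ \|(J/t)Z(\theta)-H_\omega\|_*\le2\gamma N\}.$$

By (6), lemma 1(b) applies with $R=2rh$, and then $tR=C\delta$. Hence

$$\Pi^0(B_\omega)\ge\tfrac14e^{-Cn\delta^2}\qquad\text{for all }\omega\in\mathcal G^J. \tag{13}$$

Next we bound the number of sets $B_\omega$ that contain a given $\theta$. Any two of the corresponding integer arrays $H_\omega$ differ by at most $4\gamma N$ in $\|\cdot\|_*$. So the number of possibilities for the entries in $\mathcal F$ is at most

$$\gamma^{-4\gamma N}\Big(\sum_{i\in\mathbb Z}\gamma^{|i|}\Big)^N=\gamma^{-4\gamma N}\Big(\frac{1+\gamma}{1-\gamma}\Big)^N.$$

There are at most $3\gamma N$ entries outside $\mathcal F$. They are non-negative and have sum at most $N$, so the number of possibilities for them is at most

$$(1-\gamma)^{-N}\Big\{\sum_{i\ge0}(1-\gamma)^i\Big\}^{3\gamma N}=(1-\gamma)^{-N}\gamma^{-3\gamma N}.$$

For $\gamma=1/200$ the product of the two bounds is less than $e^{N/4}$. Each array comes from at most $(J!)^K\le e^{-3N/4}J^N$ tuples. Thus no $\theta$ lies in more than $e^{-N/2}J^N$ of the sets $B_\omega$.

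There are at least $e^{-N/4}J^N$ tuples. Summing (13) over them gives

$$\tfrac14e^{-Cn\delta^2}e^{-N/4}J^N\le e^{-N/2}J^N.$$

Since $N\ge200$, this implies (12).

*Step 4: choice of $J$.* Let $J$ be the smallest positive integer for which (12) fails, that is,

$$J=\big\lfloor(C_2c_2^2\,n/K^{2p+1})^{1/(2s+1)}\big\rfloor+1.$$

We have $K\le6\log(L/\alpha)$. If the constant in the hypothesis on $L/\alpha$ is small enough, $J$ therefore exceeds any prescribed constant. Then $n\delta^2$ is of exact order $KJ$, so that $\delta$ is of exact order $\rho_n(K)$ and $K\le n\delta^2$. Moreover $KJ\le Cn^{1/2}$, because $p\ge s\ge1/2$. So (7) holds for $n\ge n_0$.

By step 3, for each prior and each $\xi$ the proportion of good indices is less than $e^{-K/4}$. The proportion that are good for at least one of the $L$ priors is at most $Le^{-K/4}\le\alpha$. Integrating over $\xi$, we find an $a$ such that, for $m_0=m_a$,

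$$P\Big(\min_l\|\bar m_l-m_0\|_n\le\delta\Big)\le\alpha.$$

This is the first bound in (4). The second follows from it by lemma 1(a).

*Proof of corollary 1.* Let $T_\tau$ be the posterior mean for the scale $\tau$. Write the posterior in terms of $\theta/\tau$ and differentiate. This gives

$$\frac{dT_\tau}{d\log\tau}=T_\tau+\operatorname{cov}\big(\theta,\ Y^T\theta-|\theta|^2\big),$$

with the covariance taken under the posterior. By lemma 1(a), the standard deviation of $v^T\theta$ is at most $|v|$, and that of $|\theta-T_\tau|^2$ is at most $Cn$. So the norm of the derivative is at most $3|T_\tau|+|Y|+Cn$.

The event $|Y|\le n$ has probability tending to one. On this event, if $\|T_\tau-m_0\|_n\le1$ and $|\log(\tau'/\tau)|\le n^{-2}$, Gronwall's inequality gives $|T_{\tau'}-T_\tau|\le C/n$. Now apply proposition 2 with $\alpha=1/n$ to the $O(n^3)$ priors for which $\log\tau\in[-n,n]$ is a multiple of $n^{-2}$. The first bound in (4) follows for all $\tau$, with a smaller constant. The second follows by lemma 1(a).

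*Proof of proposition 3.* The next lemma reduces the claim to a problem of approximation.

**Lemma 2**

*Let $V_1,\dots,V_L$ be function spaces of dimension at most $N$, with Euclidean norms $|\cdot|_l$. Let $\mathcal C$ be a convex set that has interior points in each $V_l$. As the $l$th prior take the standard normal law on $V_l$, conditioned on $\mathcal C$. Let $\hat l$ minimize $\int\|Y-m\|_n^2\,\Pi_l(dm\mid Y)$. If $m_1\in\mathcal C\cap V_l$ and $|m_1|_l\le1$ for some $l$, then*

$$E\int\|m-m_0\|_n^2\,\Pi_{\hat l}(dm\mid Y)\le C\{\|m_1-m_0\|_n^2+(N+\log L)/n\}.$$

*Proof of lemma 2.* On $\Theta=\mathcal C\cap V_l$ the posterior density is proportional to $e^{-G}$, where $G(m)=\frac n2\|Y-m\|_n^2+\frac12|m|_l^2$. We use the known inequality $\int G\,d\Pi_l\le G(m_1)+N$ (see Bobkov & Madiman, 2011). To verify it, note that

$$t^{\dim V_l}\int_\Theta e^{-G(m_1+t(m-m_1))}dm$$

is the integral of $e^{-G}$ over $m_1+t(\Theta-m_1)$, and so is non-decreasing in $t$. Differentiation at $t=1$ gives $\int\nabla G(m)^T(m-m_1)\,d\Pi_l\le N$, and convexity of $G$ yields the inequality. Consequently

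$$\int\|Y-m\|_n^2\,d\Pi_{\hat l}\le\|Y-m_1\|_n^2+(2N+1)/n.$$

Let $X$ be the largest of the empirical norms of the projections of $\epsilon$ onto the $L$ spaces $V_j+\mathbb Rm_1$. Expanding the squares, we get

$$\int\|m-m_0\|_n^2\,d\Pi_{\hat l}\le\|m_1-m_0\|_n^2+2X\int\|m-m_1\|_n\,d\Pi_{\hat l}+(2N+1)/n.$$

Here $2X\|m-m_1\|_n\le\frac12\|m-m_0\|_n^2+\|m_1-m_0\|_n^2+3X^2$. The variable $nX^2$ is a maximum of $L$ chi-squared variables with at most $N+1$ degrees of freedom. Hence $E(nX^2)\le C(N+\log L)$, and the lemma follows.

For $r\ge3$ we also need the following lemma. Approximation from a single space at the resulting order is due to Konovalov & Leviatan (2003). We give a proof by duality, and add a correction of the moments that is needed when several spaces are allowed. Without shape restrictions, approximation from a family of spaces was studied by Temlyakov (1998).

**Lemma 3**

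*Let $r\ge3$. Partition $[0,1]$ into finitely many intervals $I$, and call their end points knots. Let $\nu$ be a finite non-negative measure and put $\eta=\max_I\nu(I)|I|^2$.*

*(a) There is a measure $\nu'\ge0$ on the knots, with the same total mass as $\nu$, such that $\sup|F_\nu-F_{\nu'}|\le C\eta$.*

*(b) There is a measure $\nu''\ge0$ on the knots and at most $r$ further points, with the same moments of order less than $r$ as $\nu$, such that $\sup|F_\nu-F_{\nu''}|\le C\eta$.*

*Proof of lemma 3.* (a) Let $\mathcal W$ be the set of smooth $w$ with $\sup|w''|+\int|w'''|\le1$. Let $\nu'$ range over the compact simplex of non-negative measures on the knots with the total mass of $\nu$. By the minimax theorem for bilinear functions on convex sets, one of which is compact (Fan, 1953),

$$\min_{\nu'}\sup_{w\in\mathcal W}\int w\,d(\nu-\nu')=\sup_{w\in\mathcal W}\int\big(w-\max_{\rm knots}w\big)\,d\nu. \tag{14}$$

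Put $g=w-\max_{\rm knots}w$. Let $I_1,\dots,I_q$ be, from left to right, the intervals on which $g$ takes a positive value. Since $g\le0$ at the knots,

$$\sup_{I_i}g\le\tfrac18|I_i|^2\sup_{I_i}(-g'').$$

For $i<q$, a positive value of $g$ in $I_i$ and one in $I_{i+1}$ are separated by a knot. So $g''$ is positive somewhere in the convex hull of $I_i\cup I_{i+1}$. Therefore $\sup_{I_i}(-g'')$ is at most the integral of $|g'''|$ over this hull. The hulls cover almost every point at most twice, and hence

$$\sum_{i=1}^q\sup_{I_i}(-g'')\le2\int|g'''|+\sup|g''|\le2.$$

So (14) is at most $\eta$. As $\mathcal W$ is symmetric, the minimizing $\nu'$ satisfies $|\int w\,d(\nu-\nu')|\le\eta$ for all $w\in\mathcal W$. The functions $w_x(u)=(x-u)_+^{r-1}/(r-1)!$ are uniform limits of elements of $C\mathcal W$. This proves (a).

(b) By the last bound, $|\int Q\,d(\nu-\nu')|\le C_3\eta\sup|Q|$ for all polynomials $Q$ of degree less than $r$. Among such polynomials that are non-negative on $[0,1]$ and have maximum one, let $Q_0$ minimize $\int Q\,d\nu$. Call the minimum $\beta$. Put $t=\min(1,C_3\eta/\beta)$, with $t=1$ if $\beta=0$. The functional

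$$Q\mapsto\int Q\,d\{\nu-(1-t)\nu'\}=t\int Q\,d\nu+(1-t)\int Q\,d(\nu-\nu')$$

is non-negative on the non-negative polynomials of degree less than $r$. By separation and Carathéodory's theorem, it is integration against a measure $\mu\ge0$ on $[0,1]$ with at most $r$ atoms. The measure $\nu''=(1-t)\nu'+\mu$ has the required moments, and

$$\int Q_0\,d(t\nu+\mu)\le2t\beta+C_3\eta\le3C_3\eta. \tag{15}$$

Write $Q_0(u)=q_0\prod_i(u-z_i)$, and let $u_i$ be the point of $[0,1]$ nearest to the complex root $z_i$. For $u\in[0,1]$ we have $|u-z_i|\ge\frac13(1+|z_i|)|u-u_i|$, as is seen by treating $|z_i|\le2$ and $|z_i|>2$ separately. Also $|q_0|\prod_i(1+|z_i|)\ge1$. Hence $\prod_i|u-u_i|\le3^rQ_0(u)$.

Let $H$ be the Hermite interpolant of $w_x$ at the points $u_i$, with $H=0$ if $Q_0$ is constant. There are at most $r-1$ such points, and the derivatives of $w_x$ up to order $r-1$ are bounded by one. So $H$ has bounded coefficients and $|w_x-H|\le CQ_0$. Finally,

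$$\int w_x\,d(\nu-\nu'')=(1-t)\int(w_x-H)\,d(\nu-\nu')+\int(w_x-H)\,d(t\nu-\mu).$$

The first term is $O(\eta)$ by the proof of (a), and the second is $O(\eta)$ by (15). This proves the lemma.

We return to the proposition. Put $J=\lceil(n/K^{2p+1})^{1/(2s+1)}\rceil$. Then

$$K^{-p}J^{-s}\le\rho_n(K),\qquad KJ/n\le2\rho_n(K)^2,\qquad K^2J\le2n.$$

*The spaces.* Split $[0,1]$ into $K$ equal blocks $B$. Given positive integers $n_B\le K$ with sum at most $2K$, split each $B$ into $n_BJ$ equal cells. Let $V$ consist of all $P+F_\nu$, where $\deg P<r$ and the signed measure $\nu$ has two parts: point masses at the ends of the cells, and a density that is a polynomial of degree at most $k$ on each cell. If $r\ge4$ and $K>1$, we also allow point masses at $rK$ prescribed multiples of $1/n$, not necessarily distinct.

Each such space has dimension at most $CKJ$, and $\mathcal C_r$ has interior points in it. The number $L$ of spaces obeys the bounds of the proposition.

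Let $m_0=P+F_\nu\in\mathcal M_{k,r}$. We may suppose that $\nu$ has mass at most $2D$, and then $|P|\le3D$. We shall replace $\nu$ by a non-negative measure of the same mass, so that the resulting function $m_1$ lies in one of the spaces and

$$\|m_1-m_0\|_n\le CK^{-p}J^{-s}. \tag{16}$$

The functions $m_1$ so obtained form a bounded subset of each space. We can therefore scale the norms so that $|m_1|_l\le1$, and the proposition follows from lemma 2.

*The choice of cells.* If $k<r$, put $\lambda_B=\nu(B)/(2D)$. If $k\ge r$, put $\lambda_B=A^{-1}\int_B(m_0^{(k)})^2$. In both cases $\sum\lambda_B\le1$. Take $n_B=\max(1,\lceil K\lambda_B\rceil)$.

Suppose that the part of $\nu$ in a cell $I$ is replaced by a measure on the closure of $I$ with the same moments of order less than $r$. If the difference has total variation $v_I$, then $F_\nu$ changes only on the closure of $I$, and by at most $v_I|I|^{r-1}$. All cells have length at least $1/(2n)$. Replacements of this kind therefore cause a total squared error of at most

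$$C\sum_Iv_I^2|I|^{2r-1}. \tag{17}$$

*Cells with large mass, for $k\ge r$.* Put $q=k-r$ and $\omega_I^2=\int_I(m_0^{(k)})^2$. Consider the cells with

$$\nu(I)>C_4|I|^{q+1/2}\omega_I,$$

where $C_4\ge1$ is specified below. For $q=0$ there are none, by the Cauchy–Schwarz inequality.

For $q\ge1$, let $g$ be $m_0^{(r)}$ composed with the affine map of $[0,1]$ onto $I$, and put $\omega^2=\int(g^{(q)})^2$. Then $\int g>C_4\omega$. By Taylor's formula there is a polynomial $Q$ of degree less than $q$ with $g\le Q\le g+2\omega$. Let $S$ be the polynomial of degree less than $r$ for which $Q(1+S)$ and $g$ have the same moments of order less than $r$.

By compactness, the Gram matrices of $1,u,\dots,u^{r-1}$ with respect to the probability densities $Q/\int Q$ are uniformly positive definite. Hence $\sup|S|\le C_4\omega/\int Q\le1$ for a suitable $C_4$. So $Q(1+S)$ is non-negative, has degree at most $k$, and is within $C\omega$ of $g$ in $L_1$. Replacing $g$ by it gives $v_I\le C|I|^{q+1/2}\omega_I$. Then (17) is at most

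$$C(KJ)^{-2k}\le CK^{-2p}J^{-2s}.$$

Let $\nu^\circ$ be the restriction of $\nu$ to the cells that have not been treated. If $k<r$, put $\nu^\circ=\nu$.

*The remaining cells, for $r\le2$.* Move the mass of each remaining cell to its two ends, keeping its mean. Then $v_I\le2\nu(I)$. For $k\ge r$ the preceding bound applies again. For $k<r$ we use $\nu(B)\le2Dn_B/K$, and find that (17) is at most

$$C\sum_B\nu(B)^2(KJn_B)^{1-2r}\le CK^{-2r}J^{1-2r}=CK^{-2p}J^{-2s}.$$

*The remaining cells, for $r\ge3$.* A cell $I\subset B$ has length $(KJn_B)^{-1}$. If $k<r$, then $\nu^\circ(I)\le Cn_B/K$. If $k\ge r$, then $\nu^\circ(I)\le C|I|^{q+1/2}(n_B/K)^{1/2}$. In both cases

$$\eta=\max_I\nu^\circ(I)|I|^2\le CK^{r-3-p}J^{-s}.$$

If $r=3$ or $K=1$, lemma 3(a) applied to $\nu^\circ$ gives (16).

Otherwise we map each block onto $[0,1]$ and apply lemma 3(b) there. The moments are preserved, so the error from a block is confined to that block. It is at most $CK^{1-r}K^2\eta\le CK^{-p}J^{-s}$. Finally, we move each of the at most $rK$ additional atoms to the nearest multiple of $1/n$. This adds a uniform error of at most $C/n\le CK^{-p}J^{-s}$. So (16) holds in all cases.

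*Proof of proposition 4.* Constants now depend only on $d$.

For the upper bound, divide $[0,1]^d$ into $J^d$ equal cubes, with $J$ of order $n^{1/(d+1)}$. On each cube replace $m_0$ by its value at the lowest corner. The resulting function $m_1$ belongs to $\mathcal I_d$. Along each of the at most $dJ^{d-1}$ diagonal chains of cubes, the oscillations of $m_0$ add up to at most one. Hence $\|m_1-m_0\|_n^2\le C/J$. Lemma 2, with $L=1$ and the space of step functions, gives the risk bound $C(1/J+J^d/n)$, as required.

For the lower bound, put $J=\lceil C_5n^{1/(d+1)}\rceil$, $K=J^{d-1}$ and $\delta=c_3J^{-1/2}$. The constant $c_3$ is chosen first, then $C_5$, and then $n$ is taken large. In particular $K\le n\delta^2$.

Group the lattice into cubic cells with $\lfloor n_1/\{(d+4)J\}\rfloor$ points per side, starting at the origin. Index the cells by $z\in\{0,1,\dots\}^d$, and call $z_1+\dots+z_d$ the level of a cell. Every cell with all indices below $(d+4)J$ is complete and has at least $cn/J^d$ points. A *column* is obtained by fixing $(z_2,\dots,z_d)\in\{0,\dots,J-1\}^{d-1}$. We number the columns $j=1,\dots,K$.

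Put $u_i=dJ+2i$ for $i=1,\dots,J$. For $\omega\in\{0,1\}^K$, let $\theta_{i,\omega}$ equal one on the cells of level greater than $u_i$. Let it equal $\omega_j$ on the cell of level $u_i$ in column $j$, and zero elsewhere. These arrays, and the array $0$, are restrictions of functions in $\mathcal I_d$.

Fix the prior and the error vector $\xi$. Call one of these arrays $\theta^*$ good if $\|T(\theta^*+\xi)-\theta^*\|_n\le\delta$. Consider $K$ disjoint sets, each with at least $\lambda n$ design points. As in (9), for good $\theta^*$ the sum of the absolute averages of $\theta-\theta^*$ over these sets has posterior expectation at most

$$(K/\lambda)^{1/2}\big(\delta+\sqrt{K/n}\big)\le2(K/\lambda)^{1/2}\delta. \tag{18}$$

Let $\theta_j(u)$ be the average of $\theta$ over the cell of level $u$ in column $j$. Put $Z_{ji}(\theta)=\theta_j(u_i)-\theta_j(u_i-1)$. This is non-negative for monotone $\theta$. The array $Z(\theta_{i,\omega})$ has $\omega_j$ at position $(j,i)$ and zeros elsewhere.

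Let $\theta$ be monotone and put $f=\theta-\theta_{i,\omega}$. By telescoping,

$$\sum_{i'}|Z_{ji'}(f)|\le\{f_j(u_i-1)-f_j(u_1-1)\}+|f_j(u_i)-f_j(u_i-1)|+\{f_j(u_J+1)-f_j(u_i+1)\}.$$

Apply (18) with $\lambda=c/(KJ)$. If $\theta_{i,\omega}$ is good, the posterior expectation of $\|Z(\theta)-Z(\theta_{i,\omega})\|_1$ is at most $CKJ^{1/2}\delta$. For small $c_3$ this is at most $\gamma K/2$, where again $\gamma=1/200$.

Further, for monotone $\theta$ the sum $\sum_iZ_{ji}(\theta)$ is at most the difference of two averages of $\theta$ in column $j$. The first is over the cells with $(d+3)J\le z_1<(d+4)J$, and the second is over those with $z_1<J$. Apply (18) with $\lambda=c/K$. If $0$ is good, the expectation of $\|Z(\theta)\|_1$ under $\Pi_\xi$ is at most $\gamma tK/2$, where $t=C\delta<1$.

Suppose now that $0$ is good and that at least three quarters of the $\theta_{i,\omega}$ are good. Then there is a set $I$ of $J'=\lceil J/2\rceil$ indices $i$ for which at least half of the $\omega$ are good. Choosing a good $\omega$ for each $i\in I$ gives at least $2^{(K-1)J'}$ binary arrays $H$ of size $K\times J'$. Let $Z_I$ be the part of $Z$ with $i\in I$. By Markov's inequality and lemma 1(b) with $R=1$, each set

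$$\{\theta:\|(J'/t)Z_I(\theta)-H\|_1\le2\gamma KJ'\}$$

has mass at least $\frac14e^{-Cn\delta^2}$ under $\Pi_\xi$.

The arrays $H$ whose sets contain a given $\theta$ lie in a Hamming ball of radius $4\gamma KJ'$. Such a ball has at most $2^{KJ'/4}$ elements. Summing over $H$, we obtain $KJ\le Cn\delta^2$, that is, $J^{d+1}\le Cn$. This is false if $C_5$ is large.

So for every $\xi$, either $0$ is not good or at least a quarter of the $\theta_{i,\omega}$ are not good. One of these two events has probability at least $1/2$. Hence for one of the arrays the error of the posterior mean exceeds $\delta$ with probability at least $1/8$. The worst-case risk of $\bar m$ is therefore at least $\delta^2/8\ge cn^{-1/(d+1)}$. By Jensen's inequality the same holds for the posterior risk.
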